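\documentclass[a4paper,british,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand*{\NoGo}{\textsc{NoGo}\xspace}
\newcommand*{\GHex}{\textsc{Graph Hex}\xspace}
\newcommand*{\PSPACE}{\textsf{PSPACE}\xspace}

\newcommand{\stones}[5]{%
  \foreach \x in {#2,...,#4} {
    \foreach \y in {#3,...,#5} {
      \draw[fill=#1] (\x,\y) circle (.46);
    }
  }
}
\newcommand{\vacate}[3]{%
  \fill[white] (#1,#2) circle (.51);
  \node[font=\bfseries\small] at (#1,#2) {#3};
}

\title{Winning and losing \NoGo with a single reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  We give a short proof of the theorem of Burke, Davies, and Tennenhouse
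  \cite{BDT} that \NoGo is \PSPACE-complete under both normal and mis\`ere
  play, on positions reachable from an empty square grid. One reduction from
  Reisch's planar \GHex serves for both conventions, and it uses no logic
  gates. The winner of the \GHex position can force the exact length of the
  \NoGo game, so the parity of the board size determines whether that player
  moves last.
\end{abstract}

\section{Introduction}

\NoGo is the combinatorial game obtained from \textsc{Go} by forbidding
capture. It appeared in 2005 as Moore's \textsc{Anti-Atari Go} and was found
again by McKay in 2011; see \cite{BDT} for its history.

The board is a square grid, on which Black and White alternately put one stone
of their colour at an empty point. The stones of each colour fall into
connected components, called \emph{groups}, and an empty point next to a group
is one of its \emph{liberties}. A position is \emph{legal} if every group has a
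liberty, and every move must produce a legal position. There is no passing, and
play stops when the player whose turn it is has no move. That player is the
loser under \emph{normal play} and the winner under \emph{mis\`ere play}.

We consider the problem of deciding whether Black, moving first, can force a
win from a given position. Burke and Hearn~\cite{BH} showed that the
normal-play problem is \PSPACE-complete when the board may be any planar graph.
They left the square grid open, and this case was recently settled for both
conventions.

\begin{theorem}[Burke, Davies, and Tennenhouse {\cite[Theorem~1.1]{BDT}}]
  \label{thm:main}
  Under normal play, and also under mis\`ere play, it is \PSPACE-complete to
  decide whether Black wins a \NoGo position that is reachable from an empty
  $n\times n$ grid with Black to move.
\end{theorem}

The proof in \cite{BDT}, which is the only one we know of, makes two reductions
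from planar \textsc{Bounded Two-Player Constraint Logic}~\cite{HD}, one for
each convention. Between them they use ten gadgets and a reserve of waiting
moves. We prove Theorem~\ref{thm:main} by one reduction, built from two shapes:
a cross, and a square inside a square. Our source problem is Reisch's planar
\GHex~\cite{Reisch}, in which one player tries to connect two terminals. The
only other result we quote is that planar graphs of small degree can be drawn
on a grid.

Our starting point is what \textsc{Go} players call the group tax: every group
needs a liberty, so joining two groups can release one more point for play. We
draw the \GHex position in black stones and leave its unclaimed vertices empty.
We would like the length of the game to reveal whether the terminals end up in
one group or in two. The obstacle is that play also produces an unpredictable
number of other groups. We cancel their effect by planting nested islands in
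every group at the outset. The winner of \GHex can then force the number of
points left empty at the end, and it remains only to choose a board of odd side
for normal play and of even side for mis\`ere play.

Several ingredients come from earlier work. Bundling moves into `ropes' too
thick for the opponent to exhaust in time, and finishing with a parity count,
is the method of Demaine and Diomidova~\cite{DD} for
\textsc{Strings-and-Coins}. Burke, Davies, and Tennenhouse carried it over to
\NoGo by treating shared liberties as strings. They did so in a second result,
on normal play on subcubic graphs that need not be
planar~\cite[Theorem~1.2]{BDT}, which we do not revisit. We also follow them in
our handling of an opponent who plays elsewhere, and in deducing reachability
from equal numbers of stones. Tennenhouse and Yoshiwatari~\cite{TY} used planar
\GHex in place of constraint logic for \textsc{Partizan Arc Kayles}, where a
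connection likewise earns one extra move. Carboni and Muscillo~\cite{CM}
exploited Reisch's degree bound for \textsc{Quoridor}, and we prepare the graph
for the grid as they do. What we add is the reduction to \NoGo, and in
particular the islands that make only the terminals count.

\section{Normal and mis\`ere play on the square grid}

A position of \GHex is a graph $G$ in which every vertex is black, white, or
\emph{free}, with two distinct black vertices $s$ and $t$ as terminals.
Starting with Black, the players take turns giving their own colour to a free
vertex until none is left. Black wins if some path from $s$ to $t$ is entirely
black, and White wins otherwise. We use Reisch's theorem in the following form,
whose routine derivation we postpone to Section~\ref{sec:hex}.

\begin{lemma}
  \label{lem:hex}
  Deciding the winner of \GHex is \PSPACE-hard on positions, given as
  $m\times m$ arrays, in which
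  \begin{itemize}
    \item $G$ is an induced subgraph of the $m\times m$ grid that avoids its
      border;
    \item the free vertices are pairwise non-adjacent and have degree $1$, $2$,
      or $3$;
    \item no vertex is white, and no black path yet joins $s$ to $t$.
  \end{itemize}
\end{lemma}

Fix such a position, and set
\[
  N=m^2,\qquad M=6m^4,\qquad q=3M.
\]
We first copy $G$ onto a \NoGo board and then add the islands.

\begin{figure}[htbp]
  \centering
  \begin{tikzpicture}[scale=.45]
    \begin{scope}[shift={(0,2.5)}]
      \stones{white}{0}{-1}{6}{6}
      \stones{black}{-1}{0}{-1}{6}
      \stones{black}{7}{0}{7}{6}
      \stones{black}{0}{7}{6}{7}
      \stones{black}{0}{3}{6}{3}
      \stones{black}{3}{3}{3}{6}
      \vacate{3}{3}{J}
    \end{scope}
    \begin{scope}[shift={(11,0)}]
      \stones{black}{0}{0}{11}{11}
      \stones{white}{1}{1}{10}{10}
      \stones{black}{2}{2}{8}{8}
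      \stones{white}{3}{3}{6}{6}
      \vacate{2}{10}{1}
      \vacate{4}{10}{1}
      \vacate{3}{8}{2}
      \vacate{5}{8}{2}
      \vacate{7}{8}{2}
      \vacate{4}{6}{3}
    \end{scope}
  \end{tikzpicture}
  \caption{The two shapes, drawn with small parameters; labelled points are
    empty. Left: the block of a free vertex of degree 3, with its junction J
    and the edges of the four neighbouring blocks. Right: a tail with widths
    $(2,3,1)$ in a black region. Its thin, thick, and locked strings are
    labelled 1, 2, and 3, respectively.}
  \label{fig:shapes}
\end{figure}

\paragraph{Junctions.}
Replace each point of the $m\times m$ grid by a square block of side $2q+1$. A
block consists of a centre, four straight \emph{arms} of $q$ points leading
from the centre to the sides, and four $q\times q$ \emph{corners}. Fill the
block of a black vertex with black stones, and the block of a point outside $G$
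with white stones. The block of a free vertex then has four solid blocks as
neighbours. Make its corners white, give each arm the colour of the block it
leads to, and leave the centre empty, as on the left of
Figure~\ref{fig:shapes}. We call this centre a \emph{junction}. By the degree
condition, every junction is adjacent to stones of both colours.

We call the groups in this picture \emph{regions}, and write $g$ for their
number. Every arm is attached to a solid block, so every region contains a
whole corner; in particular, $g\le 4m^2$. The blocks of $s$ and $t$ lie in
distinct regions $S$ and $T$. Two solid black blocks touch exactly when their
vertices are adjacent in $G$, and a black arm at a junction touches only that
junction, two white corners, and the block it leads to. Hence, once the
junctions are filled, $S$ and $T$ belong to one group if and only if the
corresponding colouring of $G$ has a black path from $s$ to $t$.

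\paragraph{Strings.}
A \emph{string} is an empty point whose neighbours are all occupied and belong
to exactly two groups, one of each colour. It remains a string until it is
filled. A stone of either colour played there joins one of the two groups,
merges nothing, and brings no new liberty. Therefore:
\begin{equation}
  \label{eq:rule}
  \parbox{.8\linewidth}{\itshape Either player may fill a string if and only if
  both of its groups have another liberty.}
  \tag{$*$}
\end{equation}
A \emph{rope} of width $w$ is a set of $w$ strings between the same two groups.

\paragraph{Islands.}
Suppose that a group $X$ contains a solid square of side $\ell\ge 2w+3$.
Reverse the colour of the interior of this square, and remove the stones in
places $2,4,\dots,2w$ of the interior's top row. The frame of the square keeps
$X$ connected. The recoloured stones form a new group, an \emph{island}, tied
to $X$ by a rope of width $w$. Below its top row the island contains a solid
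square of side $\ell-3$, in which we can repeat the operation. We call the
resulting sequence of nested islands a \emph{tail}, and list the widths of its
ropes from the outside in; see the right of Figure~\ref{fig:shapes}.

Give every region one tail, inside one of its corners:
\begin{itemize}
  \item $S$ and $T$ each get a \emph{short} tail, with widths $(M,1)$;
  \item every other region, black or white, gets a \emph{long} tail, with
    widths $(N,M,1)$.
\end{itemize}
To correct a parity later, we allow the first rope of $S$ to have width $M+1$
instead. There is room for all of this, because $q-6\ge 2(M+1)+3$. We call the
ropes of width $N$, and their strings, \emph{thin}, and those of width $M$ or
$M+1$ \emph{thick}. The last string of a tail is the only liberty of the
innermost island, so by \eqref{eq:rule} it can never be filled; we say that it
is \emph{locked}. Note that one of the two groups at any thick string has a
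locked liberty.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  A game on an $n\times n$ board lasts at most $n^2$ moves, so depth-first
  search finds the winner in polynomial space under either convention. For
  hardness, we extend the picture above to a reachable position and show that
  it has the same winner as the \GHex position.

  \medskip\noindent\emph{The board.}
  The picture has side $b=m(2q+1)$, and its outermost stones all belong to one
  white region. Choose $n\in\{3b,3b+1\}$ to be \emph{odd for normal play and
  even for mis\`ere play}. Put the picture at the bottom left of an $n\times n$
  board, and extend that white region over the rest of the board.

  Next, for some $k$ with $1\le k\le\lceil n^2/2\rceil$, make the first $k$
  points in reading order black and vacate the following point. These points
  lie well above the picture, so the white region stays connected, and we gain
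  just one black group and one locked string. The total number of stones does
  not depend on $k$, and we make it even by choosing between $M$ and $M+1$ at
  $S$. The number of black stones minus the number of white stones is then
  even. It is negative for $k=1$, non-negative for $k=\lceil n^2/2\rceil$, and
  grows by 2 at each step. Take the $k$ for which it is zero.

  This position is computable in polynomial time, and it is legal since every
  group has a string. Any subset of its stones is also legal: a group of the
  subset is either a whole original group, which keeps its liberties, or is
  adjacent to the place of an omitted stone. So we reach the position from the
  empty board, with Black to move, by playing its stones in any alternating
  order.

  Every empty point is a junction or a string, and no two are adjacent. Thus no
  move brings a new liberty, groups merge only at junctions, and islands never
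  merge with anything.

  \medskip\noindent\emph{The strategy.}
  Let $P$ be the player who wins the \GHex position, and $Q$ the opponent. Call
  a group \emph{terminal} if it contains $S$ or $T$. Player $P$ proceeds in
  three stages.
  \begin{enumerate}
    \item While some junction is empty, play on a junction, following a winning
      \GHex strategy.
    \item Then, while some terminal group has a thin string as a liberty, fill
      such a string.
    \item Then play any legal moves.
  \end{enumerate}
  In detail, during Stage~1 player $P$ keeps track of an imagined game of
  \GHex. If $Q$ plays at a junction that is free in the imagined game, then
  that is $Q$'s imagined move; after any other move, $P$ imagines that $Q$ took
  an arbitrary free vertex. Vertices that are free in the imagined game are
  therefore always empty on the board, so the junction that the strategy asks
  for is empty. Once the imagined game is over, $P$ fills the remaining
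  junctions in any order. Now $P$ owns on the board every vertex that $P$ owns
  in the imagined game, which $P$ has won. So, from the end of Stage~1 onwards,
  the number of terminal groups is
  \[
    c=\begin{cases}
      1 & \text{if $P$ is Black,}\\
      2 & \text{if $P$ is White.}
    \end{cases}
  \]

  We check that the prescribed moves are legal. There are $h<N$ junctions.
  Whenever $P$ is to move in Stage~1, $P$ has filled no string and $Q$ has made
  at most $h$ moves. Hence every region still has a string in the first rope of
  its tail. Each group next to a junction contains a region, and the new stone
  joins at least one of these groups, so the move is legal.

  There are fewer than $N+gN\le5m^4$ junctions and thin strings, and $P$ plays
  nowhere else in Stages~1 and~2. So $Q$ makes at most $5m^4$ moves in these
  stages, and throughout them every thick rope keeps at least $M-5m^4\ge2$
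  strings. A string that $P$ must fill in Stage~2 lies between a terminal group
  and the first island of a long tail. Both have a thick rope, so the move is
  legal by \eqref{eq:rule}. Moreover, $Q$ can always fill a thick string during
  these stages, so the game does not stop before Stage~3.

  \medskip\noindent\emph{The count.}
  When the game stops, every empty point is a string and, as \eqref{eq:rule} is
  the same for both players, none can be filled. There are $g+1$ locked
  strings. Because Stage~2 was completed, every other string is a liberty of
  exactly one of the following groups: the $c$ terminal groups, and the $g-2$
  first islands of long tails.

  We claim that each such group $Y$ has exactly one liberty. It has at least
  one, and none of its liberties is locked. Suppose that it has two. If one of
  them is thick, then the group on its other side has a locked liberty, so this
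  string can be filled. If both are thin, then $Y$ is an island and they lie in
  the same rope, so either can be filled. Both cases are impossible, which
  proves the claim. The number of points left empty is therefore
  \[
    (g+1)+(g-2)+c=2g-1+c.
  \]

  The game ends with $n^2-2g+1-c$ stones and began with an even number, so the
  number of moves played is congruent to $n+1+c$ modulo 2. If $n$ is odd, this
  number is odd when $P$ is Black and even when $P$ is White. As Black starts,
  $P$ makes the last move and wins under normal play. If $n$ is even, then $Q$
  makes the last move and $P$ wins under mis\`ere play. Hardness under both
  conventions now follows from Lemma~\ref{lem:hex}.
\end{proof}

\subsection{\texorpdfstring{\GHex}{Graph Hex} on grids}
\label{sec:hex}

It remains to derive Lemma~\ref{lem:hex} from two published results. We have
exchanged Reisch's colours, since his connecting player is White; an English
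statement of his theorem can be found in \cite[Theorem~3.4]{CM}.

\begin{theorem}[Reisch \cite{Reisch}]
  \label{thm:reisch}
  Deciding the winner of \GHex is \PSPACE-complete on planar graphs in which
  every free vertex has degree at most $3$.
\end{theorem}

\begin{theorem}[see Tamassia and Tollis \cite{TT}]
  \label{thm:drawing}
  Given a planar graph of maximum degree at most $4$, one can compute in
  polynomial time a drawing on a grid of polynomial size in which the vertices
  are distinct grid points and the edges are grid paths that meet vertices, and
  one another, only at their ends.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:hex}]
  Take a position as in Theorem~\ref{thm:reisch}. If a black path already joins
  the terminals, replace the position by a path $s,v,t$ with $v$ free, which
  Black also wins. Delete the white vertices, and attach a black leaf to each
  isolated free vertex. Replace each black vertex of degree $d>3$ by a path of
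  $d$ black vertices, which receive its edges, one each, in their cyclic order
  in a plane embedding. If the vertex was a terminal, let any vertex of the
  path take over that role.

  The graph is now planar with maximum degree at most 3. Draw it using
  Theorem~\ref{thm:drawing}, double all coordinates, and turn every grid point
  in the interior of an edge into a black vertex. Because of the doubling, we
  obtain an induced subgraph of the grid in which every edge has been
  subdivided, so no two free vertices are adjacent. Enclose it in a square grid
  with a margin on every side. None of the changes after the initial
  replacement affects the set of free vertices, or which of its subsets connect
  the terminals for Black. The winner is therefore the same.
\end{proof}

\end{document}
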